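\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Hi}{{\bf H}_\infty}
\newcommand{\RH}{{\bf RH}_\infty}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\sd}{\mathsf d}
\newcommand{\sm}{\mathsf m}
\newcommand{\sn}{\mathsf n}
\newcommand{\sbb}{\mathsf b}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[The price of finite controller order]{The price of finite controller order in $H_\infty$-control of an anti-stable wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the wave equation with positive tip inertia and boundary anti-damping which models torsional vibrations in drilling. The $H_\infty$-norm from bit torque to bit speed is minimized over all stabilizing linear time-invariant controllers of order $n$, with no constraint on the control effort. We prove that the infimum is $\gamma\,(1+(c+o(1))\log n/n)$ as $n\to\infty$. Here $\gamma$ is the norm of an explicit convolution operator on a finite interval, and $c>0$ is given by a boundary value of a principal singular function. We treat measurements at both ends, and at the surface only. The same law holds for the weighted sensitivity of stable scalar dead-time plants with strictly proper weight and no zeros on the imaginary axis. We also determine exactly when the two small gain sector conditions of Apkarian and Noll can be met, and show that their condition for global stability fails at every order in all four of their unstable scenarios.
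\\

\noindent
{\bf Key words:}
Wave equation $\cdot$ anti-damping boundary $\cdot$ fixed-order $H_\infty$-control $\cdot$ performance limitations $\cdot$ dead-time systems $\cdot$ rational approximation $\cdot$ slip-stick
\end{abstract}
\maketitle

\section{Introduction}
This paper determines how much $H_\infty$-performance is lost when an anti-stable wave equation is controlled with finitely many controller states. The plant is
\begin{align}
\label{system}
\begin{split}
x_{tt}(\xi,t)&=x_{\xi\xi}(\xi,t)-2\lambda x_t(\xi,t),\qquad 0<\xi<1,\ t\ge0,\\
x_\xi(1,t)&=-x_t(1,t)+u(t),\\
\alpha x_{tt}(0,t)&=x_\xi(0,t)+qx_t(0,t)+w(t),
\end{split}
\end{align}
with parameters $\alpha>0$, $\lambda\ge0$, $q\in\mathbb R$, control $u$, and outputs
\[
y_1(t)=x_t(0,t),\qquad y_2(t)=x_t(1,t).
\]
It describes a drill string with the bit at $\xi=0$ and the rotary table at $\xi=1$. The non-linear part of the friction at the bit enters as $w=\psi(y_1)$.

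Apkarian and Noll \cite{AN20} design low-order controllers $u=Ky$ for (\ref{system}). Both of their optimization programs minimize the $H_\infty$-norm of the closed-loop channel $T(K):w\to y_1$, subject to side constraints. Depending on the value used for $q$, this norm measures overshoot or certifies global stability against the friction. Their optimization method \cite{AN18,AN19} is local. It does not tell what the best possible norm is, or how much is lost by restricting the order. When the stability certificate fails, as in their `blue' scenario, it does not tell whether a larger controller would succeed.

Without a restriction on the order, $H_\infty$-problems with delay are well understood. For dead-time plants the optimal weighted sensitivity is the norm of a compressed convolution operator \cite{FTZ,FM,ZK}, by the theorems of Nehari and Sarason \cite{Neh,Sar}. The suboptimal problem for a class of hyperbolic boundary control systems is solved in \cite{HJZ}.

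Finite-dimensional controllers are known to approach the optimum under various hypotheses \cite{RD,CR,Mor}. Sharp rates are known for the rational approximation of a given delay system \cite{GLP}; see \cite{Bar,TP} for recent lower and upper bounds in approximation problems. Such results do not bound from below the performance of the best controller of order $n$, which need not come from approximating any given transfer function. To our knowledge the asymptotics of this non-convex problem have not been determined, even for the dead-time problem of \cite{FTZ}.

We now state our result. Let $G$ be the transfer function $u\to(y_1,y_2)$. A controller is a proper real-rational $K=[K_1,K_2]$, and its order is its McMillan degree. It \emph{stabilizes} if $T(K)$ and
\[
(1-KG)^{-1},\quad (1-KG)^{-1}K,\quad G(1-KG)^{-1},\quad G(1-KG)^{-1}K
\]
are bounded and holomorphic in the right half plane. There are two sensor configurations, which we label by the time $h$ needed to react at the bit:
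\[
h=1:\ \text{both outputs are used},\qquad h=2:\ \text{only $y_2$ is used, i.e.\ } K_1=0.
\]
In either configuration put
\[
\gamma_n=\inf\{\|T(K)\|_\infty: K \text{ stabilizes and has order}\le n\}.
\]
Let $g$ be the function with Laplace transform
\begin{equation}
\label{g}
\hat g(s)=\frac1{\alpha s-q+Z(s)},\qquad Z(s)=\sqrt{1+2\lambda/s}.
\end{equation}
It is the impulse response of a bit attached to an infinitely long string. The operator
\[
(\cH w)(t)=(g*w)(h-t)
\]
is compact and self-adjoint on $L^2(0,h)$. Define
\begin{equation}
\label{kappa}
\gamma=\|\cH\|,\qquad \kappa=\max\{w(0)^2:\ \|w\|_2=1,\ \cH w=\gamma w\text{ or }\cH w=-\gamma w\}.
\end{equation}

\begin{theorem}
\label{main}
Let $\alpha>0$, $\lambda\ge0$, $q\in\mathbb R$ and $h\in\{1,2\}$. Then $\kappa>0$ and
\[
\gamma_n=\gamma\left(1+\Big(\frac{h^2\kappa}{\pi^2}+o(1)\Big)\frac{\log n}{n}\right)\qquad(n\to\infty).
\]
\end{theorem}

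The theorem and its proof have the following consequences.
\begin{itemize}
\item[(a)] The infimum over all orders is $\gamma$, and no finite-dimensional controller attains it.
\item[(b)] The least order giving a relative loss $\epsilon$ is asymptotic to $h^2\kappa\pi^{-2}\epsilon^{-1}\log(1/\epsilon)$.
\item[(c)] A law of the same form holds for the weighted sensitivity of stable dead-time plants with strictly proper weight and no imaginary zeros (Corollary \ref{deadtime}).
\item[(d)] The $H_\infty$ sector certificate of \cite{AN20} cannot be obtained at any order in the four unstable scenarios of that paper (Corollary \ref{scenarios}).
\end{itemize}
We impose no bound on the control effort. Our lower bounds remain valid under such a bound, and under any restriction on the controller structure. The controllers which attain them need not respect such restrictions.

The proof rests on the following mechanism. A controller of order $n$ can follow the phase of $e^{-jh\omega}$ on a set of frequencies of measure about $2\pi n/h$, and on no larger set. Off this set its effect on $T(K)$ is $O(|\omega|^{-h})$. By Bode's relation between gain and phase \cite{Bode}, this attenuation causes a phase lag at low frequencies. The lag acts like an additional dead time $2h^2\log n/(\pi^2n)$. The controllers which match this bound have the internal model structure of \cite{Smith,GM}, and all but $o(n)$ of their states serve to model the delay.

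Section \ref{linear} gives the transfer functions, and section \ref{stabilize} brings the problem into a normal form. Section \ref{rational} determines the bandwidth over which $n$ states can imitate a delay. Theorem \ref{main} is proved in section \ref{synthesis}, and applied to the friction non-linearity in section \ref{sector}.

\section{Analysis of the linear system}
\label{linear}
We write $\Hi$ for the bounded holomorphic functions on $\re s>0$ which are real on the real axis, $\RH$ for the rational ones, and $\deg$ for the McMillan degree. The letter $C$ denotes constants which may depend on the plant and on parameters fixed earlier in a proof, but not on the controller or its order.

The function $Z$ is holomorphic at infinity, and
\begin{equation}
\label{Z}
Z(s)=1+\frac1\pi\int_0^{2\lambda}\sqrt{\frac{2\lambda-x}{x}}\,\frac{dx}{s+x}.
\end{equation}
The measure in (\ref{Z}) has mass $\lambda$. Hence $Z-1$ is the Laplace transform of a function $k_\lambda$ with $0\le k_\lambda\le\lambda$, and $v=g*w$ is the solution of
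\begin{equation}
\label{volterra}
\alpha v'+(1-q)v+k_\lambda*v=w,\qquad v(0)=0.
\end{equation}

Put $\sigma=sZ(s)$. Then $\sigma^2=s^2+2\lambda s$, and $\sigma-s$ is holomorphic at infinity with value $\lambda$. After Laplace transformation, $x_\xi\pm\sigma x$ is a multiple of $e^{\pm\sigma\xi}$. Therefore
\begin{equation}
\label{waves}
u-y_2\pm Zy_2=e^{\pm\sigma}\big((\alpha s-q\pm Z)y_1-w\big).
\end{equation}
Solving for $u$ and $y_2$ gives
\begin{equation}
\label{chain}
u=\sd y_1-\sm w,\qquad y_2=\sn y_1-\sbb w,
\end{equation}
with the entire functions
\begin{align*}
\sbb&=s\,\frac{\sinh\sigma}\sigma,&\sn&=\cosh\sigma+(\alpha s-q)\sbb,\\
\sm&=\cosh\sigma+\sbb,&\sd&=\cosh\sigma+(s+2\lambda)\frac{\sinh\sigma}\sigma+(\alpha s-q)\sm .
\end{align*}
Thus $G=[1/\sd;\,\sn/\sd]$, as in \cite{AN20}. Direct computation shows that
\begin{equation}
\label{ident}
\sm\sn-\sd\sbb=1,\qquad \frac\sm\sd-\hat g=\frac{(Z-1)\,\hat g\,e^{-\sigma}}{\sd}.
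\end{equation}
As $|s|\to\infty$ in $\re s\ge-1$ we have $\sm=e^\sigma(1+O(1/s))$ and $\sd=\alpha se^\sigma(1+O(1/s))$. Closing the loop in (\ref{chain}) yields
\begin{equation}
\label{T}
T(K)=\frac{\sm-K_2\sbb}{\sd-K_1-K_2\sn}=\frac\sm\sd+\frac{\sm K_1+K_2}{\sd^2\,(1-KG)}.
\end{equation}

\begin{lemma}
\label{causal}
Let $K,K'$ be stabilizing controllers in configuration $h$. Then the impulse response of $T(K)$ equals $g$ on $[0,h)$, and $T(K)-T(K')\in e^{-hs}\Hi$.
\end{lemma}

\begin{proof}
Since $(1-KG)^{-1}$ is bounded, (\ref{ident}) and (\ref{T}) give $T(K)-\hat g=O(e^{-hs})$ as $s\to+\infty$ on the real axis. Let $F$ be bounded and holomorphic on a right half plane and $O(e^{-hs})$ on the real axis. Then $e^{hs}F$ is bounded on the half plane, by the Phragm\'en--Lindel\"of principle in each quadrant. Apply this to $T(K)-T(K')$, and to $T(K)-\hat g$ on a half plane where $\hat g$ is bounded.
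\end{proof}

\section{Stabilization}
\label{stabilize}
In this section a preliminary controller of fixed order is used to reduce (\ref{system}) to a stable plant with a single delay. We first describe the target.

Fix $h>0$ and integers $1\le\nu\le\mu$, and put $M=2\mu+5$. Let $\cS$ be the class of $F\in\Hi$ which extend to bounded holomorphic functions on some half plane $\re s>-\delta$, and which agree there, up to $O(|s|^{-M})$, with a function holomorphic at infinity. The latter may be taken to be a real polynomial in $1/(s+1)$. A \emph{normal form} is a map
\begin{equation}
\label{normal}
k\mapsto T[k]=A+e^{-hs}V\frac{k}{1-Pk}
\end{equation}
whose data satisfy:
\begin{itemize}
\item[(N1)] $A\in\cS$ and $A(\infty)=0$.
\item[(N2)] $V=BV_0/(s+1)^\mu$, where $B\in\RH$ is inner and $V_0,1/V_0\in\cS$.
\item[(N3)] $P=e^{-hs}P_0+P_1$, where $P_0\in\RH$ has relative degree $\mu-\nu$, and $P_1\in\cS$ is $O(|s|^{-M})$.
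\end{itemize}
A proper real-rational $k$ is \emph{admissible} if $k/(1-Pk)\in\Hi$.

\begin{proposition}
\label{reduction}
For each configuration $h\in\{1,2\}$ there are a number $n_0$ and a normal form with $\mu=2$, $\nu=h$, $B=1$ such that the following holds. For every strictly proper admissible $k$ there is a stabilizing controller $K$ in configuration $h$, of order at most $\deg k+n_0$, with $T(K)=T[k]$. Moreover $A=\hat g\,(1+O(|s|^{-9}))$, and the impulse response of $A$ equals $g$ on $[0,h)$.
\end{proposition}

\begin{proof}
Here $M=9$. We write $\cO$ for terms which are $O(|s|^{-9})$ as $|s|\to\infty$ in $\re s\ge-1$.

1) Let $x_0=10\lambda+1$. Expand $1/(s+x)$ in (\ref{Z}) in powers of $1/(s+x_0)$ and keep nine terms. This gives $Z_0\in\RH$ with $Z_0=Z+\cO$. After integration each term is bounded by $\lambda/x_0$ on $\Cp$, so $\re Z_0>0$ there. Put
\[
\tilde u=u-y_2+Z_0y_2,\qquad
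\tilde y=\begin{cases}y_1&(h=1),\\ u-y_2-Z_0y_2&(h=2).\end{cases}
\]
By (\ref{chain}) we have $\tilde u=d_1y_1-m_1w$ and $\tilde y=d_2y_1-m_2w$, with coefficients holomorphic near $\Cp$. Comparison with (\ref{waves}) shows that
\begin{equation}
\label{asy}
d_1=e^\sigma\hat g^{-1}(1+\cO),\quad m_1=e^\sigma(1+\cO),\quad \frac{d_2}{d_1}=e^{-h\sigma}\Pi+\cO,\quad m_2=O(|e^\sigma|),
\end{equation}
where $\Pi=\hat g$ for $h=1$ and $\Pi=(\alpha s-q-Z)\hat g$ for $h=2$.

2) The determinant $J=m_1d_2-m_2d_1$ has no zeros in $\Cp$. For $h=2$, (\ref{ident}) gives $J=-2Z_0$. For $h=1$ we have $J=\cosh\sigma+Z_0\sbb$ and $J(0)=1$. Suppose $J(s)=0$ with $s\in\Cp$, $s\ne0$. Then $x(\xi)=\sinh(\sigma\xi)/\sigma$ satisfies $x''=\sigma^2x$, $x(0)=0$ and $x'(1)=-Z_0sx(1)$. Multiplying by $\bar s\bar x$ and integrating, we get
\[
Z_0|s|^2|x(1)|^2+\bar s\int_0^1|x'|^2+(s+2\lambda)|s|^2\int_0^1|x|^2=0.
\]
Taking real parts gives $x(1)=0$. Then $x'(1)=0$ and $x\equiv0$, contrary to $x'(0)=1$.

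3) Put $e_i=d_ie^{-s}/(s+1)$. Both functions are bounded on $\Cp$, and by 2) they have no common zero there. Since $e_1\to\alpha e^\lambda$ at infinity, $e_1$ has finitely many zeros in $\Cp$. By Hermite interpolation choose $X_2\in\RH$ with $X_2=\cO$ such that $1+X_2e_2$ vanishes at these zeros, counting multiplicity. Then $(1+X_2e_2)/e_1$ belongs to $\Hi$ and is continuous on $\Cp\cup\{\infty\}$. A close enough uniform approximation $X_1\in\RH$ of it satisfies
\[
|X_1e_1-X_2e_2-1|\le\tfrac12\quad\text{on }\Cp .
\]
In particular $X_1(\infty)\ne0$, and $X_1$ and $X_2/(s+1)^9$ are coprime in $\RH$. So there are $X_3,X_4\in\RH$ with $X_1X_4-X_2X_3=1$ and $X_3=\cO$.

4) Introduce the new input $u'=X_1\tilde u-X_2\tilde y$ and the new output $y'=X_4\tilde y-X_3\tilde u$. With $\Delta_0=X_1d_1-X_2d_2$ we find
\[
y_1=Aw+\frac{u'}{\Delta_0},\qquad y'=\frac J{\Delta_0}w+Pu',
\]
where
\[
A=\frac{X_1m_1-X_2m_2}{\Delta_0},\qquad P=\frac{X_4d_2-X_3d_1}{\Delta_0}.
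\]
The feedback $u'=ky'$ therefore produces (\ref{normal}) with $V=e^{hs}J/\Delta_0^2$. By (\ref{asy}) we have $\Delta_0=X_1e^\sigma\hat g^{-1}(1+\cO)$. Together with 2) and 3), this shows that $\Delta_0$ and $J$ have no zeros in some half plane $\re s>-\delta$. Furthermore
\[
A=\hat g(1+\cO),\qquad P=e^{-hs}\,e^{h(s-\sigma)}\frac{X_4}{X_1}\Pi+\cO,\qquad
V=(-2Z)^{h-1}e^{h(s-\sigma)}\frac{\hat g^2}{X_1^2}(1+\cO).
\]
At infinity $\hat g$ has a simple zero, $\Pi$ has a zero of order $2-h$, and $X_1X_4=1$. This gives (N1)--(N3).

5) Let $k$ be strictly proper and admissible. In the equation $u'=ky'$ the coefficient of $u$ has the value $X_1(\infty)\neq0$ at infinity. The equation thus defines a proper controller $K$ in configuration $h$. It is the interconnection of $k$ with a fixed rational system, so its order is at most $\deg k+n_0$.

By 3), the functions $1/\Delta_0$, $\sd/\Delta_0$ and $\sn/\Delta_0$ belong to $\Hi$. Hence, before $k$ is connected, all maps from $u'$ and from additive perturbations of $u$ and $y$ to the signals $u,y,y'$ are in $\Hi$. Connecting $k$ adds products of such maps with $k/(1-Pk)$. So $K$ stabilizes. Taking $k=0$ and using Lemma \ref{causal} gives the last assertion.
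\end{proof}

\section{Rational approximation of a delay}
\label{rational}
The two main lemmas of this section say that each state pays for a set of frequencies of measure $2\pi/h$, counting both signs of $\omega$. This is the familiar time-bandwidth count. We begin with a standard fact.

\begin{lemma}
\label{jackson}
Let $F\in\Hi$ and $F_0\in\RH$. Suppose $\omega\mapsto(F-F_0)(j\omega)$ is of class $C^m$, and that its derivatives of order $0,\dots,m$ are $O(|\omega|^{-2m-1})$. Then there are $F_N\in\RH$ of degree at most $N+\deg F_0$ with $\|F-F_N\|_\infty=O(N^{-m})$. For $F\in\cS$ this holds with $m=\mu+2$.
\end{lemma}

\begin{proof}
Substitute $s=(1-z)/(1+z)$. Differentiation along the unit circle becomes $\pm\frac12(1+\omega^2)\,d/d\omega$. So the first $m$ derivatives of $F-F_0$ tend to $0$ at $z=-1$, and $F-F_0$ is $C^m$ on the circle. Its de la Vall\'ee Poussin means are real polynomials in $z$, and they have the stated accuracy by Jackson's theorem \cite[Ch.~III]{Zyg}. For $F\in\cS$ the hypothesis follows from Cauchy's estimates.
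\end{proof}

\begin{lemma}
\label{delay}
Let $h,\eta>0$ and $p\in\mathbb N$. For all large $W$ there is $R\in\RH$ with
\[
\deg R\le(1+\eta)\frac{hW}\pi,\qquad\|R\|_\infty\le2,\qquad|R(j\omega)-e^{-jh\omega}|\le W^{-p}\quad(|\omega|\le W).
\]
\end{lemma}

\begin{proof}
The idea is to generate a periodic train of pulses, remove the pulse at $t=0$, and damp those after $t=h$.

1) Let $\varphi$ be smooth and even, with $0\le\varphi\le1$, $\varphi=1$ on $[-1,1]$, and $\varphi(x)=0$ for $|x|\ge1+\eta/2$. Let $\Phi$ be the Schwartz function with Fourier transform $\varphi$, and $\Phi_W(t)=W\Phi(Wt)$. By Poisson summation,
\[
\Theta(t)=\sum_{i\in\mathbb Z}\Phi_W(t-ih)=\frac1h\sum_{i\in\mathbb Z}\varphi\Big(\frac{2\pi i}{hW}\Big)e^{2\pi jit/h}
\]
is a real trigonometric polynomial with at most $(1+\eta/2)hW/\pi+1$ terms. Define $L$ by $e^{Lh/2}=W^{p+1}$, and put
\[
f(t)=e^{-L(t-h)}\big(\Theta(t)-\Phi_W(t)\big),\qquad t\ge0.
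\]

2) Up to errors smaller than any power of $1/W$, the function $f$ vanishes on $[0,h/2]$ and equals $e^{-L(t-h)}\Phi_W(t-h)$ on $[h/2,3h/2]$. Also $\int_{3h/2}^\infty|f|\le Ce^{-Lh/2}$. Hence, uniformly in $\omega$,
\[
\hat f(j\omega)=e^{-jh\omega}\int_{|t|\le hW/2}e^{-Lt/W}\Phi(t)e^{-j\omega t/W}dt+O(W^{-p-1}).
\]
Replace $e^{-Lt/W}$ by its Taylor polynomial of degree $2p+2$. The remainder is at most $W^{p+1}(L|t|/W)^{2p+3}$, and $L=O(\log W)$. Extending the integral to $\mathbb R$ gives
\[
\hat f(j\omega)=e^{-jh\omega}\sum_{i=0}^{2p+2}\frac{(-jL/W)^i}{i!}\varphi^{(i)}(\omega/W)+O(W^{-p-1}).
\]
The sum equals $1$ for $|\omega|\le W$, and has modulus at most $1+o(1)$ everywhere.

3) Let $\Psi(s)=\int_0^\infty\Phi(t)e^{-st}dt$. Then
\[
\hat f(s)=e^{Lh}\big(\hat\Theta(s+L)-\Psi((s+L)/W)\big).
\]
The first term is in $\RH$, and its degree is at most the number of terms of $\Theta$. Subtracting from $\Phi$ a polynomial multiple of $e^{-t}$, we can make it vanish at $0$ to any given order. Integration by parts then shows that Lemma \ref{jackson} applies to $\Psi$ for every $m$. Replace $\Psi$ by $\Psi_N$ with $N=\lceil\sqrt W\rceil$ and $m=6p+6$. This changes $\hat f$ by $O(W^{-p-1})$ and produces $R$.
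\end{proof}

The converse has to cover a controller which uses the string itself as a delay line. This is why three polynomials appear. We write $|f|$ for the Euclidean norm of $f=(f_0,f_1,f_2)$.

\begin{lemma}
\label{band}
For $h,\eta>0$ there is $\epsilon>0$ with the following property. For every $n\ge1$ and every non-zero triple $f$ of polynomials of degree at most $n$, the set
\[
E=\Big\{\omega:\ |\omega|\le n/\eta,\ \big|f_0(j\omega)+f_1(j\omega)e^{-jh\omega}+f_2(j\omega)e^{-2jh\omega}\big|\le\epsilon|f(j\omega)|\Big\}
\]
has measure at most $(2\pi/h+\eta)n$.
\end{lemma}

\begin{proof}
After rescaling $\omega$ and changing $\eta$ we may assume $h=1$. Regard the $f_i$ as polynomials in $\omega\in\mathbb C$, and put $F(\omega,z)=f_0(\omega)+f_1(\omega)z+f_2(\omega)z^2$. Fix $0<\varrho<1/2$.

1) Let $E_1$ be the set of real $\omega$ for which the polynomial $F(\cdot,e^{-j\omega})$ has a zero within distance $4\varrho$ of $\omega$. For all but at most two $z$, the polynomial $F(\cdot,z)$ is non-zero and has at most $n$ zeros. The real solutions of $e^{-j\omega}=z$ are $2\pi>8\varrho$ apart, so at most $n$ of them lie in $E_1$. Integration over $|z|=1$ gives $|E_1|\le2\pi n$.

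2) Cover $[-n/\eta,n/\eta]$ by at most $n/(\eta\varrho)+1$ consecutive intervals $I$ of length $2\varrho$. Let $D_I$ be the open disk of radius $3\varrho$ with the same center as $I$. The function $\log|f|$ is subharmonic with total Riesz mass at most $n$, and every point lies in at most three disks. So at most $3n$ disks carry mass greater than $1$. The corresponding intervals have total length at most $6\varrho n$, and we discard them.

3) Let $I$ be one of the remaining intervals. By the Riesz decomposition \cite{Ran}, $\log|f|=U_0-U_1$ on $D_I$, where $U_0$ is harmonic and $U_1\ge0$ is a Green potential of mass at most $1$. The Green function of $D_I$ is at most $\log(6\varrho/|\omega-\omega'|)$. So the mean of $U_1$ over the concentric disk of radius $\varrho$ is at most $\log6+\frac12<3$. Choose $\zeta$ in that disk with $U_1(\zeta)\le3$.

Let $\omega\in I\cap E\setminus E_1$ and $z=e^{-j\omega}$. Then $F(\cdot,z)$ has no zero in $D_I$. Hence
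\[
U=U_0+\log\sqrt3-\log|F(\cdot,z)|
\]
is harmonic and non-negative on $D_I$, and $U(\omega)\ge\log(1/\epsilon)$. Harnack's inequality gives $U(\zeta)\ge\frac14\log(1/\epsilon)$. Therefore
\begin{equation}
\label{quad}
|F(\zeta,z)|\le\sqrt3\,e^3\epsilon^{1/4}|f(\zeta)|.
\end{equation}
The point $\zeta$ does not depend on $\omega$, and $F(\zeta,\cdot)$ is a polynomial of degree at most two with coefficient vector $f(\zeta)\ne0$. Factoring it, we see that (\ref{quad}) confines $z$ to a subset of the unit circle of length at most $C\epsilon^{1/8}$, with an absolute constant $C$. So $|I\cap E\setminus E_1|\le C\epsilon^{1/8}$.

4) Altogether $|E|\le2\pi n+6\varrho n+C\epsilon^{1/8}(n/(\eta\varrho)+1)$. Choose first $\varrho$ and then $\epsilon$ small.
\end{proof}

Finally we need a low-pass filter with nearly the least lag allowed by Bode's relation.

\begin{lemma}
\label{filter}
For $\eta>0$ there is $\rho\in\RH$ with $\rho(0)=\|\rho\|_\infty=1$, $|\rho(j\omega)|\le e^{-1}$ for $|\omega|\ge1$, and $0<-\rho'(0)\le2/\pi+\eta$.
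\end{lemma}

\begin{proof}
The Butterworth polynomial $\beta_m$ is Hurwitz, with $|\beta_m(j\omega)|^2=1+\omega^{2m}$, $\beta_m(0)=1$ and $\beta_m'(0)=1/\sin\frac\pi{2m}$. For $c>1$ put $\rho(s)=\beta_m(ce^{-c/m}s)/\beta_m(cs)$. Then $|\rho(j\omega)|\le1$, and $|\rho(j\omega)|^2\le e^{-2c}+c^{-2m}$ for $|\omega|\ge1$. Also $-\rho'(0)\to2c^2/\pi$ as $m\to\infty$. Take $c$ close to $1$ and then $m$ large.
\end{proof}

\section{$H_\infty$-synthesis with $n$ states}
\label{synthesis}
Throughout this section a normal form (\ref{normal}) is fixed.

\subsection{The cost of additional dead time}
Let $a$ be the inverse Fourier transform of $A/B$. By (N1) it is $C^1$ apart from a possible jump at $0$, and $a,a'$ decay exponentially at $\pm\infty$. Put
\[
\gamma(H)=\inf_{Q\in\Hi}\|A+e^{-Hs}BQ\|_\infty .
\]
This is non-decreasing in $H$. By Nehari's theorem \cite{Neh}, it is the norm of the compact self-adjoint operator $\cH_H$ on $L^2(0,\infty)$ with kernel $a(H-t-t')$. We write $\cH=\cH_h$, assume $\gamma=\gamma(h)>0$, and define $\kappa$ by (\ref{kappa}). For the normal form of Proposition \ref{reduction} we have $a=0$ on $t<0$ and $a=g$ on $[0,h)$. So $\gamma$ and $\kappa$ are then the numbers in Theorem \ref{main}, and $\gamma>0$ because $g(0)=1/\alpha$.

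The next lemma is a variational formula of Hadamard type.

\begin{lemma}
\label{slope}
We have $\kappa>0$, and $\gamma(h+\tau)=\gamma\,(1+\kappa\tau/2)+o(\tau)$ as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
Put $b(t)=a(h-t)$, so that $\cH$ has kernel $b(t+t')$.

1) The distributional derivative of $b$ is a finite measure. Hence eigenfunctions of $\cH$ for non-zero eigenvalues lie in $H^1(0,\infty)$, and integration by parts gives
\[
(\cH w)'=-\cH w'-w(0)b .
\]
Suppose $\kappa=0$. Then $\cH w=\pm\gamma w$ implies $\cH w'=\mp\gamma w'$. The sum of the eigenspaces for $\gamma$ and $-\gamma$ is thus a finite-dimensional space, invariant under differentiation, whose elements vanish at $0$. Each element solves a linear differential equation with zero initial data. So the space is trivial, which contradicts $\gamma=\|\cH\|$.

2) By translation, $\cH_{h+\tau}$ is unitarily equivalent to the operator with kernel $b(t+t')$ on $L^2(-\tau/2,0)\oplus L^2(0,\infty)$. This operator has the block form
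\[
\begin{bmatrix}\mathcal E&\mathcal F\\ \mathcal F^*&\cH\end{bmatrix},\qquad\|\mathcal E\|=O(\tau),\qquad \mathcal F^*\mathcal F=\frac\tau2\langle\cdot,b\rangle b+o(\tau).
\]
The last estimate holds in operator norm, by continuity of translation in $L^2$. Let $x=\gamma+c\tau$ with $c\ge0$ fixed. By Schur complements, $\gamma(h+\tau)\le x$ holds if and only if, for both signs,
\[
\pm\cH+\mathcal F^*(x\mp\mathcal E)^{-1}\mathcal F\le x .
\]
The left side equals $\pm\cH+\frac\tau{2\gamma}\langle\cdot,b\rangle b+o(\tau)$. If $\gamma$ is not an eigenvalue of $\pm\cH$, it stays below $\gamma$ for small $\tau$. Otherwise first-order perturbation theory shows that its largest eigenvalue is
\[
\gamma+\frac\tau{2\gamma}\max\langle w,b\rangle^2+o(\tau),
\]
where the maximum is over unit vectors with $\pm\cH w=\gamma w$. Now $\langle w,b\rangle=(\cH w)(0)=\pm\gamma w(0)$. So for small $\tau$ the inequality $\gamma(h+\tau)\le\gamma+c\tau$ holds if $c>\gamma\kappa/2$, and fails if $c<\gamma\kappa/2$.
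\end{proof}

\subsection{Lower bound}
Here attenuation at high frequencies is converted into dead time. The hypothesis is stated so as to cover controllers with one or two inputs.

\begin{proposition}
\label{lower}
Fix $C_0\in\mathbb N$. Let $Q\in\Hi$, and suppose there is a non-zero triple $f$ of real polynomials of degree at most $n+C_0$ such that
\begin{equation}
\label{small}
|Q|\,\big|f_0+f_1e^{-hs}+f_2e^{-2hs}\big|\le C_0|f|\Big(\frac1{|\omega|^{\nu}}+\frac{|Q|}{|\omega|}\Big)
\end{equation}
for almost all $s=j\omega$ with $|\omega|\ge C_0$. Then, uniformly in $Q$,
\[
\|A+e^{-hs}BQ\|_\infty\ge\gamma\left(1+\Big(\frac{\nu h\kappa}{\pi^2}-o(1)\Big)\frac{\log n}n\right).
\]
\end{proposition}

\begin{proof}
1) Fix a small $\eta>0$ and let $n$ be large. Let $E$ be the set of Lemma \ref{band} for the degree $n+C_0$, so that $|E|\le(2\pi/h+2\eta)n$. The set
\[
\Lambda=\{\eta n\le|\omega|\le n/\eta\}\setminus E
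\]
is symmetric, and (\ref{small}) gives $|Q(j\omega)|\le Cn^{-\nu}$ on $\Lambda$. Since $\omega^{-2}$ decreases with $|\omega|$,
\begin{equation}
\label{mass}
\int_\Lambda\frac{d\omega}{\omega^2}\ge\frac2n\Big(\frac1{\pi/h+2\eta}-\eta\Big).
\end{equation}

2) Put $\ell=(\nu-\eta)\log n$ and
\[
\chi(s)=\exp\Big(-\frac\ell\pi\int_\Lambda\frac{s\,dx}{s^2+x^2}\Big),\qquad\tau=\frac\ell\pi\int_\Lambda\frac{dx}{x^2},\qquad\theta=\frac{e^{-\tau s}}\chi .
\]
Then $\chi$ is the outer function with modulus $e^{-\ell}$ on $j\Lambda$ and modulus $1$ on the rest of the axis. In particular $Q/\chi\in\Hi$. For $|\omega|\le\eta n/2$ we have $|\log\theta(j\omega)|\le C\ell|\omega|^3/n^3$. Therefore, almost everywhere off $\Lambda$,
\[
|\theta(j\omega)|=1,\qquad|1-\theta(j\omega)|\le C\min\{1,\ell\omega^2/n^2\}\le C\sqrt\ell\,|\omega|/n .
\]

3) Let $T=A+e^{-hs}BQ$, and consider
\[
\tilde T=A+e^{-(h+\tau)s}BQ/\chi=\theta T+(1-\theta)A .
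\]
Since $|A(j\omega)|\le C/|\omega|$, we have $|\tilde T|\le\|T\|_\infty+C\sqrt\ell/n$ off $\Lambda$. On $\Lambda$ we have $|\tilde T|\le C/n+Cn^{-\eta}\le\gamma\le\|T\|_\infty$. Hence
\[
\gamma(h+\tau)\le\|T\|_\infty+C\sqrt{\log n}/n .
\]
By (\ref{mass}), $\tau\ge c_\eta\log n/n$, where $c_\eta\to2\nu h/\pi^2$ as $\eta\to0$. Monotonicity of $\gamma(\cdot)$ and Lemma \ref{slope} complete the proof.
\end{proof}

\subsection{Asymptotically optimal controllers}
We now run the argument in reverse, converting dead time into attenuation.

\begin{proposition}
\label{upper}
For all large $n$ there is a strictly proper admissible $k$ of degree at most $n$ with
\[
\|T[k]\|_\infty\le\gamma\left(1+\Big(\frac{\nu h\kappa}{\pi^2}+o(1)\Big)\frac{\log n}n\right).
\]
\end{proposition}

\begin{proof}
Fix $0<\eta<1$. For large $n$ put
\[
W=\frac{\pi n}{(1+2\eta)h},\qquad N=\Big\lceil\frac W{\sqrt{\log W}}\Big\rceil,\qquad\ell=\lceil(\nu+\eta)\log W\rceil .
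\]
Degrees of size $O(N)$ are $o(n)$, and errors of size $O(1/N)$ are $o(\log n/n)$.

1) With $\rho$ from Lemma \ref{filter}, let
\[
\chi(s)=\frac{\rho(s/W)^\ell}{(1+s/W)^{\mu+1}},\qquad\tau=-\chi'(0)=\frac{\ell|\rho'(0)|+\mu+1}W,\qquad\theta=e^{\tau s}\chi .
\]
On the axis $|\theta|\le1$. For small $|\omega|/W$ we have $|\log\theta(j\omega)|\le C\ell\omega^2/W^2$. As before, this gives $|1-\theta(j\omega)|\le C\sqrt\ell\,|\omega|/W$ for all $\omega$. Furthermore
\begin{equation}
\label{chi}
|\chi(j\omega)|\le W^{-\nu-\eta}(W/|\omega|)^{\mu+1}\le W^{-\eta}|\omega|^{-\nu}\qquad(|\omega|\ge W).
\end{equation}

2) We solve the problem with dead time $H=h+\tau\le2h$ by a function of low degree. Let $R_0$ be given by Lemma \ref{delay} with bandwidth $2N$ and $p=1$, and let $A_N$ be given by Lemma \ref{jackson}. The rational function $R_0(-Hs/h)A_N(s)/B(s)$ has degree $O(N)$. On the whole axis it is within $C/N$ of $e^{Hs}A/B$, because $|A(j\omega)|\le C/N$ for $|\omega|\ge N$.

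For a real-rational function which is bounded on the axis, the distance to $\Hi$ is attained by an element of $\RH$ of no larger degree \cite{AAK,Glo}. So there is $Q\in\RH$ with
\[
\deg Q=O(N),\qquad\|A+e^{-Hs}BQ\|_\infty\le\gamma(H)+C/N .
\]
In particular $\|Q\|_\infty\le C$. By 1), the function
\[
T_1=A+e^{-hs}B\chi Q=\theta\,(A+e^{-Hs}BQ)+(1-\theta)A
\]
satisfies $\|T_1\|_\infty\le\gamma(H)+C/N$.

3) By Lemma \ref{jackson}, choose $U\in\RH$ of degree $O(N)$ with $\|V_0U-1\|_\infty\le C/N$. Put
\[
Y=(s+1)^\mu\chi QU .
\]
Then $Y\in\RH$ is strictly proper, $\deg Y=O(N)$, $\|Y\|_\infty\le CW^\mu$, and $VY=B\chi Q\,(1+O(1/N))$. By (\ref{chi}) and (N3), $|P_0Y|\le CW^{-\eta}$ for $|\omega|\ge W$.

4) Let $R$ be given by Lemma \ref{delay} with bandwidth $W$ and $p=\mu+1$. By Lemma \ref{jackson}, choose $P_{1,N}\in\RH$ of degree $O(N)$ with
\[
\|P_{1,N}-P_1\|_\infty\le CN^{-\mu-2}\le CW^{-\mu-1}.
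\]
Define the internal model, the controller and the mismatch by
\[
\tilde P=RP_0+P_{1,N},\qquad k=\frac Y{1+\tilde PY},\qquad D=(\tilde P-P)Y .
\]
Then $k$ is strictly proper, and $\deg k\le(1+\eta)hW/\pi+O(N)\le n$. By 3), $|D(j\omega)|\le C/W$ for $|\omega|\le W$, and $|D(j\omega)|\le CW^{-\eta}$ for $|\omega|\ge W$. Since $D\in\Hi$, it follows that $\|D\|_\infty\le\frac12$. Hence $k/(1-Pk)=Y/(1+D)\in\Hi$, and $k$ is admissible.

5) We have $T[k]=A+e^{-hs}VY/(1+D)$. For $|\omega|\le W$ this is $T_1+O(1/N)$. For $|\omega|\ge W$ it is bounded by $|A|+C|\chi|=o(1)$. Thus
\[
\|T[k]\|_\infty\le\gamma(h+\tau)+C/N,\qquad
\tau\le\Big(\frac2\pi+\eta\Big)(\nu+\eta)\frac{(1+2\eta)h}\pi\,(1+o(1))\frac{\log n}n .
\]
Apply Lemma \ref{slope}, and let $\eta$ tend to $0$ slowly enough with $n$.
\end{proof}

\subsection{The order law}

\begin{theorem}
\label{general}
For every normal form with $\gamma>0$ we have $\kappa>0$, and the infimum of $\|T[k]\|_\infty$ over admissible $k$ of degree at most $n$ is
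\begin{equation}
\label{law}
\gamma\left(1+\Big(\frac{\nu h\kappa}{\pi^2}+o(1)\Big)\frac{\log n}n\right).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{slope} and Propositions \ref{lower} and \ref{upper}, it remains to verify (\ref{small}). Write $k=p_1/p_0$ with real polynomials of degree at most $n$. Then $T[k]=A+e^{-hs}BQ$ with
\[
Q=\frac{V_0}{(s+1)^\mu}\,\frac{p_1}{p_0-Pp_1}\in\Hi .
\]
By (N3), $(s+1)^{\mu-\nu}P=ce^{-hs}+O(1/|\omega|)$ on the axis, with $c\ne0$. For $f=((s+1)^{\mu-\nu}p_0,-cp_1,0)$ we get
\[
Q\,\big(f_0+f_1e^{-hs}+O(|f|/|\omega|)\big)=V_0(s+1)^{-\nu}p_1,
\]
which implies (\ref{small}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Use the normal form of Proposition \ref{reduction}, in which $\nu=h$. Positivity of $\kappa$ is Lemma \ref{slope}. The upper bound follows from Proposition \ref{upper} with $n-n_0$ in place of $n$.

For the lower bound we must consider all stabilizing controllers, and not only those produced by Proposition \ref{reduction}. Let $K=[p_1,p_2]/p_0$ be one, with real polynomials of degree at most $n$, and $p_1=0$ if $h=2$. By Lemma \ref{causal}, $T(K)=A+e^{-hs}Q$ with $Q\in\Hi$. Put $\Delta=p_0\sd-p_1-p_2\sn$ and
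\[
f_0=\alpha e^\lambda s\,(p_0-p_2/2),\qquad f_1=-p_1,\qquad f_2=\alpha e^{-\lambda}s\,p_2/2 .
\]
Let $s=j\omega$ with $|\omega|$ large. Then $|p_0|+|p_2|\le C|f|/|\omega|$. Also $\sd=\alpha se^{s+\lambda}+O(1)$ and $\sn=\alpha s\sinh(s+\lambda)+O(1)$. Therefore
\begin{equation}
\label{Delta}
e^{-s}\Delta=f_0+f_1e^{-s}+f_2e^{-2s}+O(|f|/|\omega|).
\end{equation}
By (\ref{T}), in both configurations,
\[
\Big|T(K)-\frac\sm\sd\Big|\,|\Delta|=\frac{|\sm p_1+p_2|}{|\sd|}\le C|f|\,|\omega|^{-h}.
\]
By (\ref{ident}) and Proposition \ref{reduction}, $A-\sm/\sd=O(\omega^{-2})$. Since $|\Delta|\le C|f|$, we obtain $|Q|\,|\Delta|\le C|f|\,|\omega|^{-h}$. Together with (\ref{Delta}) this gives (\ref{small}), for the triple $(f_0,f_1,f_2)$ if $h=1$, and for the triple $(f_0,f_2,0)$ if $h=2$. Proposition \ref{lower} applies.
\end{proof}

\begin{remark}
For $\lambda=0$ the constants are elementary. Put $\vartheta=(q-1)/\alpha$. By (\ref{volterra}), $1/\gamma$ is the minimum of $\alpha\|v'-\vartheta v\|_2/\|v\|_2$ on $(0,h)$ subject to $v(0)=0$, and $\kappa=v(h)^2/\|v\|_2^2$ for the minimizer. If $\vartheta h<1$, then
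\[
v(t)=\sin\beta t,\qquad\gamma=\frac{\sin\beta h}{\alpha\beta},\qquad\text{where }\beta\cot\beta h=\vartheta,\quad0<\beta<\pi/h .
\]
If $\vartheta h>1$, the same formulas hold with hyperbolic functions and $\beta>0$. For example, $q=1$ and $\lambda=0$ give
\[
\gamma_n=\frac{2h}{\pi\alpha}\left(1+\Big(\frac{2h}{\pi^2}+o(1)\Big)\frac{\log n}n\right).
\]
In this case removing the sensor at the bit doubles the optimal norm, and also doubles the leading relative loss due to finite order.
\end{remark}

Theorem \ref{general} also answers the order question for the weighted sensitivity problem of \cite{FTZ,FM,ZK} in the following setting.

\begin{corollary}
\label{deadtime}
Let $P=e^{-hs}P_0$ with $h>0$. Suppose $P_0,W_1\in\RH$ have no zeros on the imaginary axis, and $W_1$ has relative degree $\nu\ge1$. Then the infimum of $\|W_1(1-Pk)^{-1}\|_\infty$ over stabilizing controllers of order at most $n$ is given by {\rm(\ref{law})}. Here $\gamma,\kappa>0$ are computed from $A=W_1$ and the inner factor $B$ of $W_1P_0$.
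\end{corollary}

\begin{proof}
This is a normal form with $A=W_1$, $V=W_1P_0$ and $P_1=0$. Since $P$ is stable, the stabilizing controllers are the admissible ones. The function $a$ is analytic on $t>0$ and not identically zero on $\mathbb R$. So it cannot vanish on all of $(-\infty,h)$, and $\gamma>0$.
\end{proof}

\section{Sector non-linearity}
\label{sector}
We return to the non-linear model $w=\psi(y_1)$. Given slopes $q_l<q_u$, put $c=(q_u+q_l)/2$ and $r=(q_u-q_l)/2$. A tilde on $T$, $g$ or $\gamma$ indicates that $q$ is replaced by $\tilde q=q+c$.

Two certificates are used in \cite{AN20}. Both require that $K$ stabilize the plant with parameter $\tilde q$. If $\psi(v)/v\in[q_l,q_u]$ for all $v\ne0$, the certificate for global stability \cite[Prop.~3]{AN20} is
\begin{equation}
\label{cert1}
\|\tilde T(K)\|_\infty<1/r .
\end{equation}
If the sector condition holds only for large $|v|$, the certificate for boundedness \cite[Prop.~4]{AN20} is
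\begin{equation}
\label{cert2}
\|\tilde T(K)\|_{\rm pk}<1/r,
\end{equation}
where $\|\cdot\|_{\rm pk}$ is the peak-to-peak gain.

\subsection{Exact feasibility conditions}
In \cite{AN20} the $H_2$-norm serves as a heuristic substitute for the peak gain. When neither the order nor the control effort is restricted, the two norms can be minimized together.

\begin{proposition}
\label{peak}
Over stabilizing controllers of all orders in configuration $h$,
\[
\inf\|T(K)\|_{\rm pk}=\int_0^h|g|,\qquad\inf\|T(K)\|_2^2=\int_0^hg^2,
\]
and one sequence of controllers approaches both infima.
\end{proposition}

\begin{proof}
The lower bounds follow from Lemma \ref{causal}. For the converse use the normal form of Proposition \ref{reduction}. Choose $0<\delta<1$ so small that $P$, $V_0$, $1/V_0$ are bounded and holomorphic on $\re s>-2\delta$, and that $a$ and its first three derivatives are $O(e^{-2\delta t})$ on $t>0$.

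Let $\varphi$ be smooth, with $0\le\varphi\le1$, $\varphi=1$ on $[0,h]$, and $\varphi=0$ beyond $h+\epsilon$. Then $\widehat{\varphi a}=A+e^{-hs}Q$. Three integrations by parts give $Q=O(|s|^{-3})$ on $\re s\ge-\delta$. So $Y=Q/V$ and $PY$ are holomorphic near this half plane and vanish at infinity. They are uniform limits on it of real polynomials $Y_1,Y_2$ in $1/(s+1)$ without constant term.

For $k=Y_1/(1+Y_2)$ we get
\[
\frac k{1-Pk}=\frac{Y_1}{1+Y_2-PY_1}\to Y
\]
uniformly on $\re s\ge-\delta$. Hence $k$ is eventually admissible, and $(s+1)^2(T[k]-\widehat{\varphi a})\to0$ uniformly there. Inverting the Laplace transform on $\re s=-\delta$, we see that the impulse response of $T[k]$ tends to $\varphi a$ in $L^1$ and in $L^2$. Now let $\epsilon\to0$.
\end{proof}

Theorem \ref{main} and Proposition \ref{peak} give at once:

\begin{corollary}
\label{feasible}
In configuration $h$, condition {\rm(\ref{cert1})} can be met by a finite-dimensional stabilizing controller if and only if $r\tilde\gamma<1$. Condition {\rm(\ref{cert2})} can be met if and only if $r\int_0^h|\tilde g|<1$.
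\end{corollary}

\subsection{The four unstable scenarios}
The failure of (\ref{cert1}) in the blue scenario was observed numerically in \cite{AN20}. It is caused neither by the low order nor by local optimization.

\begin{corollary}
\label{scenarios}
In each of the blue, magenta, red and green scenarios of {\rm\cite[Tables 1, 2]{AN20}}, no stabilizing controller of any order satisfies {\rm(\ref{cert1})}, whichever sector containing $\psi$ is chosen.
\end{corollary}

\begin{proof}
It suffices to treat $h=1$, since this configuration includes the other.

1) Suppose $q+q_u\ge q_+$ and $q+q_l\le q_-$, where $q_+>1$ and $q_++q_-<2$. Put $r_0=r-(q_+-1)$. Then $|1-\tilde q|\le r_0$ and $2r_0\ge2-q_+-q_-$. Insert $v(t)=\sin\pi t$ in (\ref{volterra}). On $(0,1)$ the functions $v$ and $v'$ are orthogonal, and $\|k_\lambda*v\|_2\le\lambda\|1*v\|_2\le\frac{2\lambda}\pi\|v\|_2$. Hence
\[
\frac1{\tilde\gamma}\le\sqrt{r_0^2+\pi^2\alpha^2}+\frac{2\lambda}\pi\le r_0+\omega_0,\qquad\text{where }\ \omega_0=\frac{\pi^2\alpha^2}{2-q_+-q_-}+\frac{2\lambda}\pi .
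\]
So $r\tilde\gamma>1$ whenever $\omega_0<q_+-1$.

2) In the notation of \cite[Sect.~2]{AN20}, as the bit speed tends to $0\pm$ the quotient $q+\psi(v)/v$ tends to
\[
\frac{W_{ob}R_b\big(\pm\mu_{sb}-\mu_{cb}-(\mu_{sb}-\mu_{cb})e^{-\gamma_b\Omega/\nu_f}\big)-c_b\Omega}{\Omega\sqrt{GJI}} .
\]
The interval $[q+q_l,q+q_u]$ must contain both limits. Rounding them towards zero gives the following valid choices of $q_\pm$.
\begin{center}
\smallskip
\begin{tabular}{||c||c|c|c|c||}
\hline\hline
 & blue & magenta & red & green\\
\hline\hline
$\alpha$ & 0.1828 & 0.3197 & 0.1828 & 0.7994\\ \hline
$\lambda$ & 0.5477 & 0.9786 & 0.03423 & 0.0391\\ \hline
$q_+$ & 1.68 & 1.87 & 2.15 & 1.87\\ \hline
$q_-$ & $-12.5$ & $-13.9$ & $-16.0$ & $-13.9$\\ \hline
$\omega_0$ & $<0.38$ & $<0.70$ & $<0.05$ & $<0.48$\\
\hline\hline
\end{tabular}
\smallskip
\end{center}
In every column $\omega_0<q_+-1$, and Corollary \ref{feasible} applies.
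\end{proof}

\begin{remark}
Corollary \ref{scenarios} concerns the certificate (\ref{cert1}). It does not exclude that a linear controller stabilizes these scenarios globally. A proof of that would need a different stability criterion.
\end{remark}

\section*{Conclusion}
For the anti-stable wave equation with positive tip inertia and unconstrained control effort, we have found the optimal $H_\infty$-norm from bit torque to bit speed, and the leading term of the loss due to finite controller order. To first order, a limit of $n$ states costs as much as an additional dead time $2h^2\log n/(\pi^2n)$. The result is asymptotic and does not give the optimum at a particular small order, although the bound $\gamma_n>\gamma$ holds for every $n$. The corresponding law under a constraint on the control effort remains open.

\begin{thebibliography}{99}

\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov, M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR Sbornik} 15 (1971).

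\bibitem{AN18} P. Apkarian, D. Noll. Structured $H_\infty$-control of infinite-dimensional systems. \emph{Int. J. Robust Nonlinear Control} 28 (2018).

\bibitem{AN19} P. Apkarian, D. Noll. Boundary control of partial differential equations using frequency domain optimization techniques. arXiv:1905.06786 (2019).

\bibitem{AN20} P. Apkarian, D. Noll. Boundary feedback control of an anti-stable wave equation. arXiv:2002.07567 (2020).

\bibitem{Bar} L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard Marre, R. Zarouf. Lower bounds in $H^2$-rational approximation to Blaschke products. arXiv:2603.16295 (2026).

\bibitem{Bode} H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{CR} D.~R. Carter, A.~A. Rodriguez. Weighted $H^\infty$ mixed-sensitivity minimization for stable distributed parameter plants under sampled-data control. \emph{Kybernetika} 35 (1999), 527--554.

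\bibitem{FM} D.~S. Flamm, S.~K. Mitter. $H^\infty$ sensitivity minimization for delay systems. \emph{Systems Control Lett.} 9 (1987).

\bibitem{FTZ} C. Foias, A. Tannenbaum, G. Zames. Weighted sensitivity minimization for delay systems. \emph{IEEE Trans. Automat. Control} 31 (1986).

\bibitem{GM} C.~E. Garcia, M. Morari. Internal model control. 1. A unifying review and some new results. \emph{Ind. Eng. Chem. Process Des. Dev.} 21 (1982).

\bibitem{Glo} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control} 39 (1984).

\bibitem{GLP} K. Glover, J. Lam, J.~R. Partington. Rational approximation of a class of infinite-dimensional systems II: optimal convergence rates of $L_\infty$ approximants. \emph{Math. Control Signals Systems} 4 (1991).

\bibitem{HJZ} A. Hastir, B. Jacob, H. Zwart. $H^\infty$-control for a class of boundary controlled hyperbolic PDEs. arXiv:2501.08658 (2025).

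\bibitem{Mor} K.~A. Morris. $H^\infty$-output feedback of infinite-dimensional systems via approximation. \emph{Systems Control Lett.} 44 (2001).

\bibitem{Neh} Z. Nehari. On bounded bilinear forms. \emph{Ann. of Math.} 65 (1957).

\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{RD} A.~A. Rodriguez, M.~A. Dahleh. Weighted $H^\infty$ optimization for stable infinite dimensional systems using finite dimensional techniques. \emph{Proc. 29th IEEE Conf. Decision and Control}, 1990.

\bibitem{Sar} D. Sarason. Generalized interpolation in $H^\infty$. \emph{Trans. Amer. Math. Soc.} 127 (1967).

\bibitem{Smith} O.~J.~M. Smith. Closer control of loops with dead time. \emph{Chem. Eng. Progress} 53 (1957).

\bibitem{TP} A. Talitckii, M.~M. Peet. Stable rational approximation of PDE transfer functions with $H_\infty$ error bounds. arXiv:2610.08497 (2026).

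\bibitem{ZK} K. Zhou, P.~P. Khargonekar. On the weighted sensitivity minimization problem for delay systems. \emph{Systems Control Lett.} 8 (1987).

\bibitem{Zyg} A. Zygmund. \emph{Trigonometric Series}, Vol.~I. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
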